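# The $(S)_+$ condition for Lipschitz multivalued mappings on separable spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** On every separable normed space we construct a multivalued mapping into the dual that has nonempty compact convex values, satisfies the $(S)_+$ condition and is Lipschitz in the Hausdorff distance. For each prescribed modulus in the $(S)_+$ condition, we find, up to absolute constants, the best modulus of continuity available in all separable spaces. We then consider Lipschitz $(S)_+$ mappings with nonempty convex weak-star compact values. On a separable closed bounded convex subset of a Banach space, all their variational inequalities have approximate solutions if and only if the set is weakly compact. We also determine the closed convex cones in separable Banach spaces on which these mappings obey the exceptional family alternative.

**Keywords** Generalized variational inequalities · The $(S)_+$ condition · Lipschitz multivalued mappings · Weak compactness · Exceptional families of elements

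## 1 Introduction

Let $X$ be a real normed space with dual $X^*$, and let $B^*$ be the closed unit ball of $X^*$. Topological terms refer to the norm unless another topology is named. For $K\subset X$, a mapping $T:K\to 2^{X^*}$ is always assumed to have nonempty values, and $\operatorname{gr}T$ is its graph. We call $T$ Lipschitz if $d_H(T(x),T(x'))\le L\|x-x'\|$ for some $L$, where $d_H$ is the Hausdorff distance.

When $K$ is convex, a solution of the generalized variational inequality $\mathrm{GVI}(T,K)$ is a pair $(x,y)\in\operatorname{gr}T$ with $\langle y,u-x\rangle\ge0$ for every $u\in K$. The problem has approximate solutions if the number

$$\operatorname{gap}(T,K)=\inf_{(x,y)\in\operatorname{gr}T}\ \sup_{u\in K}\ \langle y,x-u\rangle$$

is zero.

The $(S)_+$ condition goes back to Browder [3]; see [5,7] for its use, and that of a variant, in variational inequalities. We take the multivalued form of Chiang and Wang [4]. It requires $\{x_n\}$ to have a subsequence converging to $x$ in norm whenever $(x_n,y_n)\in\operatorname{gr}T$, $x_n\xrightarrow{w}x\in K$ and $\liminf_n\langle y_n,x-x_n\rangle\ge0$. For Banach spaces, their existence theorem reads as follows.

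**Theorem 1.1** ([4, Theorem 3.4]) *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$. If $T:K\to2^{X^*}$ has convex weak-star compact values, is norm-to-weak-star upper semicontinuous and satisfies the $(S)_+$ condition, then $\mathrm{GVI}(T,K)$ has a solution.*

We ask whether weak compactness can be relaxed if $T$ is Lipschitz and only approximate solutions are sought.

Known results show that it cannot simply be omitted. A separable Banach space has an equivalent Kadec–Klee norm [6], and the duality mapping of this norm satisfies the $(S)_+$ condition. Suppose that a closed bounded convex set is not weakly compact. By the perturbed versions of James's theorem [12,14], some constant perturbation of the duality mapping gives an unsolvable problem on that set. These examples do not answer our question. Their gap is zero by Ekeland's principle, and a duality mapping is Lipschitz on $X$ only if $X$ is uniformly smooth. It is not even evident that $c_0$ or $L_1[0,1]$ carries any Lipschitz $(S)_+$ mapping.

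In Sect. 2 we construct such mappings, with compact convex values, on all separable normed spaces. In Sect. 3 we show that the continuity estimate of the construction is optimal on $c_0$ and on Tsirelson's reflexive space. We also show that, in general, the values cannot be made finite dimensional and separability cannot be dropped.

In Sect. 4 we answer the question in the negative for every separable closed bounded convex set that is not weakly compact. This is a counterpart, for weak compactness, of the theorem of Lin and Sternfeld [11] on Lipschitz self-maps without approximate fixed points. Section 5 gives the corresponding converse to the complementarity theorem of [4] in separable Banach spaces.

## 2 The $(S)_+$ condition with a modulus

A *modulus* is a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We say that $T:K\to2^{X^*}$ satisfies the $(S)_+$ condition *with modulus* $\rho$ if

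$$\liminf_{n\to\infty}\langle y_n,x_n-x\rangle\ge\rho(t)\tag{1}$$

whenever $(x_n,y_n)\in\operatorname{gr}T$, $x_n\xrightarrow{w}x\in K$ and $\|x_n-x\|\ge t>0$ for all $n$. This implies the $(S)_+$ condition. The continuity of such mappings will be measured against

$$\Omega_\rho(\delta)=\int_0^\infty\min\{t,\delta\}\,\frac{\rho(t)}{t^3}\,dt .$$

For fixed $\delta>0$ and $j\in\mathbb Z$, put $g_j=4^{-j}\min\{2^j,\delta\}$. Then

$$2g_{j+1}\le g_j\le4g_{j+1},\qquad \frac38\sum_{j\in\mathbb Z}\rho(2^j)g_j\le\Omega_\rho(\delta)\le\frac32\sum_{j\in\mathbb Z}\rho(2^j)g_j ,\tag{2}$$

the second pair of inequalities being obtained by splitting the integral into dyadic intervals.

### An averaging lemma

A convex constraint with a uniform Slater point has a feasible set that depends on the data in a Lipschitz way. This idea is familiar from Robinson [13] and from approximate subdifferentials [8]. We need in addition to confine the feasible set to a compact set whose index jumps as $x$ moves. Averaging over a threshold removes the jumps.

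**Lemma 2.1** *Let $X$ be a normed space, let $0<\eta\le1$, and let $E_0\subset E_1\subset\cdots$ be compact convex subsets of $B^*$. Let $p_k:X\to\mathbb R$, $k\ge 0$, be $1$-Lipschitz functions tending pointwise to $0$, and put*

$$\tau_s(x)=\min\{k:p_k(x)\le s\}\qquad(1\le s\le2).$$

*Let $\varphi:X\times B^*\to\mathbb R$ be $2$-Lipschitz in its first variable, and concave and continuous in its second. Suppose that for each $x$ there is $z(x)\in E_{\tau_2(x)}$ with $\varphi(x,z(x))\ge\eta$. Then there is a $(6/\eta)$-Lipschitz mapping $G:X\to2^{X^*}$ with compact convex values such that*

$$G(x)\subset\{y\in E_{\tau_1(x)}:\varphi(x,y)\ge0\}.$$

*Proof* The sets $D_s(x)=\{y\in E_{\tau_s(x)}:\varphi(x,y)\ge0\}$ are compact and convex, contain $z(x)$, and decrease as $s$ increases. Let $G(x)$ consist of all integrals $\int_1^2y_s\,ds$ of step functions with $y_s\in D_s(x)$. The monotone function $s\mapsto\tau_s(x)$ takes finitely many values. Hence $G(x)$ is a finite convex combination of the sets $D_s(x)$. It is therefore compact, convex and contained in $D_1(x)$.

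Let $\delta=\|x-x'\|$. If $\delta>\eta/2$, then $d_H(G(x),G(x'))\le2\le6\delta/\eta$. Otherwise put $\theta=2\delta/\eta\le1$. Given a step function $y_s\in D_s(x)$, define

$$y_s'=\begin{cases}(1-\theta)y_{s+\delta}+\theta z(x'),&1\le s\le2-\delta,\\ z(x'),&2-\delta<s\le2.\end{cases}$$

Let $s\le 2-\delta$. Since $p_k(x')\le s$ implies $p_k(x)\le s+\delta$, we have $\tau_{s+\delta}(x)\le\tau_s(x')$. Thus $y'_s\in E_{\tau_s(x')}$. By concavity,

$$\varphi(x',y'_s)\ge-2\delta(1-\theta)+\theta\eta\ge0 .$$

So $y'_s\in D_s(x')$ for all $s\in[1,2]$. The integrals of $y_s$ and $y_s'$ differ in norm by at most $2\theta+2\delta\le6\delta/\eta$. Interchanging $x$ and $x'$ finishes the proof. ∎

### The construction

As in Kadec's renorming theorem (see [6]), we detect the failure of norm convergence through the tails of a basis expansion.

**Theorem 2.2** *There is an absolute constant $C$ with the following property. Let $X$ be a separable normed space, and let $\rho$ be a modulus with $\Omega_\rho(1)<\infty$. Then there is a mapping $J:X\to2^{X^*}$ with compact convex values such that*

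(i) *$J$ satisfies the $(S)_+$ condition with modulus $\rho$;*

(ii) *$d_H(J(x),J(x'))\le C\,\Omega_\rho(\|x-x'\|)$ for all $x,x'\in X$;*

(iii) *$J(0)=\{0\}$, and $\langle y,x\rangle\ge\rho(\|x\|)$ for all $(x,y)\in\operatorname{gr}J$.*

*Proof* Embed $X$ isometrically in $C[0,1]$. Let $P_0=0,P_1,P_2,\dots$ be the partial sum projections of the Faber–Schauder basis. The norm $|x|=\sup_{k<l}\|(P_l-P_k)x\|$ satisfies $\|x\|\le|x|\le2\|x\|$. Suppose the theorem holds for $(C[0,1],|\cdot|)$. Restricting both the mapping and the functionals to $X$ then proves it for $X$, with $4C$ in place of $C$.

We may thus assume that $X$ has a basis with $\|P_l-P_k\|\le1$ for all $k\le l$. Put $Q_k=I-P_k$ and $p_k(x)=\|Q_kx\|$. The functions $p_k$ are $1$-Lipschitz and decrease to $0$.

*Step 1: one scale.* Let $\eta=2^{-11}$. Let $\psi$ equal $-\eta$ on $[0,4]$, equal $1$ on $[8,\infty)$, and be affine on $[4,8]$. Set

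$$E_k=\{y\in B^*:y\circ Q_k=0\},\qquad\varphi(x,y)=\inf_{k\ge0}\big[\langle y,Q_kx\rangle-\psi(p_k(x))\big].$$

To apply Lemma 2.1, we have only to find $z(x)$. If $\|x\|<4$, take $z(x)=0$. Otherwise let $\sigma$ be the largest index with $p_\sigma(x)\ge4$, and let $\tau=\tau_2(x)>\sigma$. The vector $u=(P_\tau-P_\sigma)x=Q_\sigma x-Q_\tau x$ has norm at least $2$. Choose $f\in B^*$ with $\langle f,u\rangle=\|u\|$, and put $z(x)=f\circ(P_\tau-P_\sigma)\in E_\tau$. For $k\le\sigma$,

$$\langle z(x),Q_kx\rangle=\|u\|\ge2\ge\psi(p_k(x))+\eta .$$

For $k>\sigma$,

$$\langle z(x),Q_kx\rangle=\|u\|-\langle f,P_ku\rangle\ge0=\psi(p_k(x))+\eta .$$

The lemma now gives a $(6/\eta)$-Lipschitz mapping $G$ with compact convex values in $B^*$ and $G(0)=\{0\}$. For $y\in G(x)$ and $k\ge0$, it satisfies

$$\langle y,Q_kx\rangle\ \begin{cases}=0&\text{if }p_k(x)\le1,\\ \ge-\eta&\text{always},\\ \ge1&\text{if }p_k(x)\ge8.\end{cases}\tag{3}$$

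*Step 2: all scales.* For $m\in\mathbb Z$ put $r_m=2\sum_{j\ge m}8^{m-j}\rho(2^{j+5})$. By (2), for each $\delta>0$,

$$\sum_mr_mg_m\le4\sum_j\rho(2^{j+5})g_j\le4^7\,\Omega_\rho(\delta)<\infty .\tag{4}$$

Also $r_{m+1}\le8r_m$ and $r_m\ge2\rho(2^{m+5})$. Define

$$J(x)=\sum_{m\in\mathbb Z}2^{-m}r_m\,G(2^{-m}x).$$

If $\|x-x'\|=\delta$, the $m$th summands at $x$ and $x'$ are at Hausdorff distance at most $(6/\eta)r_mg_m$. Taking $x'=0$ and using (4), we see that the summands at $x$ lie in balls about $0$ with summable radii. Hence $J(x)$ is well defined, compact and convex. Taking $x'$ arbitrary gives (ii).

Let $y=\sum_m2^{-m}r_my_m$ with $y_m\in G(2^{-m}x)$, and suppose that $2^l\le p_k(x)<2^{l+1}$. Consider the sum

$$\langle y,Q_kx\rangle=\sum_mr_m\langle y_m,Q_k(2^{-m}x)\rangle .$$

By (3), the terms with $m>l$ vanish, and those with $m\le l-3$ are at least $r_m$. Therefore

$$\langle y,Q_kx\rangle\ge r_{l-3}-\eta(r_{l-2}+r_{l-1}+r_l)\ge(1-584\eta)\,r_{l-3}\ge\rho(2^{l+2}).$$

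The case $p_k(x)=0$ being trivial, we have proved

$$\langle y,Q_kx\rangle\ge\rho(2p_k(x))\qquad\text{for all }(x,y)\in\operatorname{gr}J\text{ and }k\ge0.\tag{5}$$

With $k=0$ this gives (iii).

*Step 3: the $(S)_+$ condition.* Let $y_n\in J(x_n)$, where $h_n=x_n-x\xrightarrow{w}0$ and $\|h_n\|\ge t>0$. By (ii), $M=\sup_n\|y_n\|$ is finite. Fix $k$ with $p_k(x)<t/2$. We have $Q_kx_n=h_n+Q_kx-P_kh_n$ and $\|P_kh_n\|\to0$. So $p_k(x_n)\ge t/2$ for large $n$, and (5) yields

$$\liminf_n\langle y_n,h_n\rangle\ge\rho(t)-Mp_k(x).$$

Letting $k\to\infty$ proves (i). ∎

## 3 Lower bounds

For $T:X\to2^{X^*}$, write

$$\omega_T(\delta)=\sup\{d_H(T(x),T(x')):\|x-x'\|\le\delta\}.$$

We consider spaces containing a weakly null sequence $\{e_k\}$ such that, for all real $a_i$,

$$\max_i|a_i|\le\Big\|\sum_{i=1}^na_ie_{k_i}\Big\|\le2\max_i|a_i|\qquad\text{whenever }n<k_1<\dots<k_n .\tag{6}$$

The unit vectors of $c_0$ have this property. So do those of Tsirelson's original space [15], which is separable and reflexive. In these spaces the estimate of Theorem 2.2 cannot be improved, even if the values are not required to be compact or convex.

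**Theorem 3.1** *Let $X$ be a normed space containing a weakly null sequence that satisfies (6). If $T:X\to2^{X^*}$ satisfies the $(S)_+$ condition with modulus $\rho$, then*

$$\omega_T(\delta)\ge\tfrac1{576}\,\Omega_\rho(\delta)\qquad\text{for every }\delta>0 .$$

*Proof* Fix $\delta$ with $\omega=\omega_T(\delta)<\infty$. We shall move a point so that one of its coordinates oscillates at each dyadic scale, and show that a functional following it must oscillate at all these scales. For $j\in\mathbb Z$ and $n\ge1$, put $q_j=2\lceil2^{j+2}/\delta\rceil$ and

$$a_j(n)=\begin{cases}(-1)^n2^j&\text{if }2^j\le\delta/2,\\ 2^{j+1}\sin(\pi n/q_j)&\text{if }2^j>\delta/2.\end{cases}$$

Each $a_j$ is periodic with mean zero, and $|a_j(n+1)-a_j(n)|\le\delta$. Moreover, $|a_j(n)|\ge2^j$ for at least half of the indices in a period. In the second case this follows by comparing $n$ with $n+q_j/2$. The partial sums of $a_j$ are bounded by $2^j$ in the first case, and by $2^{j+1}q_j\le24\cdot4^j/\delta$ in the second. Thus

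$$|a_j(1)+\dots+a_j(n)|\le24/g_j .\tag{7}$$

Fix $M\in\mathbb N$ and $\varepsilon>0$. From now on $i$ and $j$ range over $-M,\dots,M$. Let $N$ be a common period of these sequences $a_j$. We choose indices $2M+1<k_M<k_{M-1}<\dots<k_{-M}$ so that the points $x(n)=\sum_ia_i(n)e_{k_i}$ satisfy

$$\Big\langle y,\sum_{i\le j}a_i(n)e_{k_i}\Big\rangle\ge\rho(|a_j(n)|)-\varepsilon\qquad\text{for all }j,\ n\le N,\ y\in T(x(n)).\tag{8}$$

To do so, suppose that $k_i$ has been chosen for $i>j$. Fix $n\le N$ and put $w=\sum_{i>j}a_i(n)e_{k_i}$. Consider the vectors $h=\sum_{i\le j}a_i(n)e_{l_i}$ with $2M+1<l_j<\dots<l_{-M}$. They tend weakly to $0$ as $l_j\to\infty$, and their norms are at least $\max_{i\le j}|a_i(n)|$. If this maximum is positive, (1) shows that

$$\langle y,h\rangle\ge\rho(|a_j(n)|)-\varepsilon\qquad\text{for all }y\in T(w+h)$$

once $l_j$ is large enough, whatever the later indices are. If the maximum is zero, the inequality is trivial. Taking $k_j$ large enough for all $n\le N$ completes the inductive step.

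By (6), $\|x(n+1)-x(n)\|\le2\delta$. Since $\omega_T(2\delta)\le2\omega$, we can choose $y(n)\in T(x(n))$ successively with $\|y(n+1)-y(n)\|\le2\omega+\varepsilon$. Put

$$v_i=\frac1N\sum_{n=1}^{N-1}\big|\langle y(n+1)-y(n),e_{k_i}\rangle\big| .$$

The upper estimate in (6), applied to coefficients $\pm1$, gives $\sum_iv_i\le4\omega+2\varepsilon$. As $\sum_{n=1}^Na_i(n)=0$, summation by parts and (7) give

$$\frac1N\sum_{n=1}^Na_i(n)\langle y(n),e_{k_i}\rangle\le\frac{24\,v_i}{g_i}.$$

Averaging (8) over $n$, we obtain

$$\tfrac12\rho(2^j)-\varepsilon\le24\sum_{i\le j}\frac{v_i}{g_i}.$$

Multiply by $g_j$ and sum over $j$. Since $\sum_{j\ge i}g_j\le2g_i$ by (2),

$$\sum_{|j|\le M}\big(\tfrac12\rho(2^j)-\varepsilon\big)g_j\le48\,(4\omega+2\varepsilon).$$

Let $\varepsilon\to0$ and then $M\to\infty$. The result is $\sum_{j\in\mathbb Z}\rho(2^j)g_j\le384\,\omega$, and (2) finishes the proof. ∎

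As $\delta$ decreases to $0$, the ratio $\Omega_\rho(\delta)/\delta$ increases to $\int_0^\infty\rho(t)t^{-3}dt$. Theorems 2.2 and 3.1 therefore give an exact criterion.

**Theorem 3.2** *For a modulus $\rho$, the following are equivalent.*

(i) *$\int_0^\infty\rho(t)\,t^{-3}\,dt<\infty$.*

(ii) *Every separable normed space carries a Lipschitz mapping into its dual, with compact convex values, that satisfies the $(S)_+$ condition with modulus $\rho$.*

(iii) *Some Lipschitz mapping $c_0\to2^{\ell_1}$ satisfies the $(S)_+$ condition with modulus $\rho$.*

For example, let $\rho(t)=\min\{t,1\}^q$. As $\delta\to0$, the best modulus of continuity available in all separable spaces has order $\delta$ if $q>2$, order $\delta\log(1/\delta)$ if $q=2$, and order $\delta^{q-1}$ if $1<q<2$.

We turn to the size of the values and of the space. Let $\Phi$ assign a finite subset of a set $\Gamma$ to each $(n-1)$-element subset of $\Gamma$. An $n$-element set $A\subset\Gamma$ is *free* if $\gamma\notin\Phi(A\setminus\{\gamma\})$ for all $\gamma\in A$. Kuratowski's theorem [10] states that a free set exists if $|\Gamma|\ge\aleph_{n-1}$. See [1] for an earlier use of free sets at $\aleph_\omega$ in Banach space theory.

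A free set also exists if $\Gamma$ is infinite and the sets $\Phi(B)$ have at most $b$ elements each. Indeed, among the $n$-element subsets of $m$ given points, at most $b\binom m{n-1}$ fail to be free, and this is less than $\binom mn$ for large $m$.

**Theorem 3.3** *Let $X$ be a normed space containing an isomorphic copy of $\ell_p(\Gamma)$, where $1<p<2$ and $\Gamma$ is infinite. Let $U\subset X$ be nonempty and open, and let $T:U\to2^{X^*}$ be a Lipschitz mapping with bounded values that satisfies the $(S)_+$ condition. Then*

(i) *$|\Gamma|<\aleph_\omega$;*

(ii) *for any function $\nu:(0,\infty)\to\mathbb N$, the following set is nowhere dense:*

$$Z=\{x\in U: T(x)\text{ is covered by }\nu(\varepsilon)\text{ balls of radius }\varepsilon\text{, for every }\varepsilon>0\}.$$

*Proof* Suppose that (i) or (ii) fails. Take a closed ball in $U$ with center $x_0$ and radius $r>0$, chosen inside $\overline Z$ if (ii) fails. Let $R:\ell_p(\Gamma)\to X$ be an isomorphic embedding with $\|R\|\le r$. On the closed unit ball of $\ell_p(\Gamma)$ define $S(h)=R^*T(x_0+Rh)$. This mapping is $L$-Lipschitz for some $L$, has bounded range, and satisfies the $(S)_+$ condition.

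There are $c>0$ and a finite set $A_0\subset\Gamma$ such that $\langle y,h\rangle\ge c$ whenever $h$ is a unit vector with finite support outside $A_0$ and $y\in S(h)$. Otherwise a disjointly supported, hence weakly null, sequence of unit vectors would violate the $(S)_+$ condition. Choose $n\ge2$ with $(1+L)n^{1-2/p}<c$, and put $t=n^{-1/p}$. For $|B|=n-1$ let

$$\Phi(B)=\{\gamma\in\Gamma:|y_\gamma|>t\text{ for some }y\in S(t\mathbf 1_B)\}.$$

Each $\Phi(B)$ is finite. If not, there are $y_k\in S(t\mathbf 1_B)$ and vectors $h_k=\pm\mathbf 1_{\{\gamma_k\}}$, with distinct $\gamma_k$, such that $\langle y_k,h_k\rangle<-t$. Fix $0<s<1-\|t\mathbf 1_B\|$ with $Ls<t$, and choose $y_k'\in S(t\mathbf 1_B+sh_k)$ with $\|y'_k-y_k\|<t$. Then $\langle y_k',sh_k\rangle<0$ for all $k$, against the $(S)_+$ condition.

If (ii) fails, each $S(h)$ is covered by a fixed number of balls of radius $t/2$, with centers in a fixed bounded subset of $\ell_{p/(p-1)}(\Gamma)$. Each center has boundedly many coordinates of absolute value above $t/2$. So in this case the cardinalities $|\Phi(B)|$ are bounded.

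In either case there is a free $n$-element set $A\subset\Gamma\setminus A_0$. Let $y\in S(t\mathbf 1_A)$. For $\gamma\in A$, the distance from $y$ to $S(t\mathbf 1_{A\setminus\{\gamma\}})$ is at most $Lt$, so $|y_\gamma|\le(1+L)t$. Hence

$$c\le\langle y,t\mathbf 1_A\rangle\le(1+L)nt^2<c,$$

a contradiction. ∎

In particular, on $\ell_p$ with $1<p<2$, on $L_1[0,1]$ and on $C[0,1]$, a Lipschitz $(S)_+$ mapping with bounded values has infinite dimensional values at all points outside a meager set.

## 4 Generalized variational inequalities

Call a mapping *admissible* if it is Lipschitz, has convex weak-star compact values and satisfies the $(S)_+$ condition. A weak-star open set containing a weak-star compact set also contains a uniform norm neighborhood of that set. Admissible mappings are therefore norm-to-weak-star upper semicontinuous, and Theorem 1.1 applies to them.

For the converse we perturb the mapping $J$ of Theorem 2.2. The perturbation comes from Lemma 2.1 and a sequence of functionals of the kind used by James [9].

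**Lemma 4.1** *Let $K$ be a closed bounded convex subset of a separable Banach space $X$, and suppose that $K$ is not weakly compact. Then there are $a>0$ and a Lipschitz mapping $F:X\to2^{B^*}$ with compact convex values such that*

(i) *$\langle f,x\rangle\le3a$ and $\sup_{u\in K}\langle f,u\rangle\ge5a$ for all $(x,f)\in\operatorname{gr}F$;*

(ii) *$\sup_{f\in F(x_n)}|\langle f,x_n-x\rangle|\to0$ whenever $x_n\xrightarrow{w}x$.*

*Proof* The weak-star closure of $K$ in $X^{**}$ contains a point $\xi\notin X$. Write $\operatorname{dist}(\xi,X)=6a$. Let $X_0\subset X_1\subset\cdots$ be finite dimensional subspaces with dense union in $X$. The norm of $\xi$ on the annihilator $X_k^\perp$ equals $\operatorname{dist}(\xi,X_k)\ge6a$. So there are $f_k\in B^*\cap X_k^\perp$ with $\xi(f_k)\ge5a$, and $f_k\to0$ pointwise on $X$.

Apply Lemma 2.1 with

$$E_k=\operatorname{co}\{f_0,\dots,f_k\},\quad p_k=f_k,\quad\varphi(x,y)=3-\langle y,x\rangle,\quad z(x)=f_{\tau_2(x)},\quad\eta=1,$$

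and put $F(x)=G(x/a)$. If $f\in F(x)$, then $\langle f,x\rangle\le3a$ and $\sup_Kf\ge\xi(f)\ge5a$. This proves (i).

Let $x_n\xrightarrow{w}x$, and choose $k$ with $\langle f_k,x\rangle<a$. For large $n$ we have $\tau_1(x_n/a)\le k$, and so $F(x_n)\subset\operatorname{co}\{f_0,\dots,f_k\}$. This proves (ii). ∎

**Theorem 4.2** *For a nonempty separable closed bounded convex subset $K$ of a Banach space $X$, the following are equivalent.*

(i) *$K$ is weakly compact.*

(ii) *$\mathrm{GVI}(T,K)$ has a solution for every admissible $T:K\to2^{X^*}$.*

(iii) *$\operatorname{gap}(T,K)=0$ for every admissible $T:K\to2^{X^*}$.*

*Moreover, suppose that $X$ is separable, that (i) fails, and that $\rho$ is a modulus with $\int_0^\infty\rho(t)t^{-3}dt<\infty$. Then there is a Lipschitz mapping $T:X\to2^{X^*}$ with compact convex values that satisfies the $(S)_+$ condition with modulus $\rho$ and has $\operatorname{gap}(T|_K,K)\ge1$.*

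*Proof* Theorem 1.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate.

We next prove the last assertion. Take $J$ from Theorem 2.2 and $F$ from Lemma 4.1. Both are Lipschitz. Let $b$ bound the norms of the elements of $J(K)$, and set

$$T=J-\lambda F,\qquad\lambda=\frac{1+b\operatorname{diam}K}{2a}.$$

Then $T$ is Lipschitz and has compact convex values. By Lemma 4.1(ii), it satisfies (1) with the same modulus as $J$. For $x\in K$ and $y\in T(x)$, Lemma 4.1(i) gives

$$\sup_{u\in K}\langle y,x-u\rangle\ge\lambda(5a-3a)-b\operatorname{diam}K=1 .$$

Finally, let $X$ be arbitrary and suppose that (i) fails. Apply the preceding construction in the closed span $Y$ of $K$, with $\rho(t)=\min\{t,1\}^3$. We obtain an $L$-Lipschitz admissible mapping $T:K\to2^{Y^*}$ with compact values and gap at least $1$. Let $M$ bound its range, and put

$$\widetilde T(x)=\{y\in X^*:\|y\|\le M+1,\ y|_Y\in T(x)\}.$$

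These sets are nonempty, convex and weak-star compact. The $(S)_+$ condition and the gap involve only restrictions to $Y$, so they are unchanged.

It remains to check that $\widetilde T$ is Lipschitz. Let $y\in\widetilde T(x)$ and $\varepsilon=L\|x-x'\|$. Choose $v\in T(x')$ with $\|v-y|_Y\|\le\varepsilon$. By the Hahn–Banach theorem, $v$ has extensions $y_0,y_1\in X^*$ with $\|y_0\|\le M$ and $\|y_1-y\|\le\varepsilon$. Then $y'=(y_1+\varepsilon y_0)/(1+\varepsilon)$ belongs to $\widetilde T(x')$, and $\|y'-y\|\le(2M+2)\varepsilon$. Thus $\widetilde T$ is admissible, and (iii) fails. ∎

Every nonreflexive Banach space has a separable nonreflexive closed subspace. Applying Theorem 4.2 to the unit ball of such a subspace, and Theorem 1.1 for the other direction, we obtain the following.

**Theorem 4.3** *A Banach space $X$ is reflexive if and only if $\operatorname{gap}(T,K)=0$ for every nonempty closed bounded convex $K\subset X$ and every admissible $T:K\to2^{X^*}$.*

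**Remark 4.4** Separability of $K$ is needed in Theorem 4.2. If $|\Gamma|=\aleph_\omega$, the unit ball of $\ell_{3/2}(\Gamma)\oplus c_0$ is not weakly compact. By Theorem 3.3 it carries no admissible mapping, so (ii) and (iii) hold vacuously.

## 5 Exceptional families of elements

Let $K$ be a nonempty closed convex cone in a Banach space $X$. Write $K^*$ for the cone of functionals in $X^*$ that are nonnegative on $K$, and put $K_r=\{x\in K:\|x\|\le r\}$. For $T:K\to2^{X^*}$, a solution of the complementarity problem $\mathrm{MCP}(T,K)$ is a pair $(x,y)\in\operatorname{gr}T$ with $y\in K^*$ and $\langle y,x\rangle=0$.

We call $\{x_r\}_{r>0}\subset K$ an *exceptional family* for $T$ if $\|x_r\|\to\infty$ as $r\to\infty$, and there are $\mu_r>0$, $y_r\in T(x_r)$ and $x_r^*\in X^*$ such that

$$\langle x_r^*,x_r\rangle=\|x_r\|^2=\|x_r^*\|^2,\qquad\mu_rx_r^*+y_r\in K^*,\qquad\langle\mu_rx_r^*+y_r,x_r\rangle=0 .$$

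In a Hilbert space this is the notion used in [4]; see [2] for exceptional families in Banach spaces. Theorem 4.1 of [4] provides either a solution or an exceptional family for upper semicontinuous $(S)_+$ mappings with compact convex values in Hilbert spaces. The next theorem shows how far this extends to separable Banach spaces. Its implication (i)⇒(ii) follows the argument of [4].

**Theorem 5.1** *For a nonempty closed convex cone $K$ in a separable Banach space $X$, the following are equivalent.*

(i) *$K_1$ is weakly compact.*

(ii) *For every admissible $T:K\to2^{X^*}$, either $\mathrm{MCP}(T,K)$ has a solution or $T$ has an exceptional family.*

*If (i) fails, there is an admissible $T:X\to2^{X^*}$ with compact values and bounded range such that*

$$\operatorname{dist}(T(X),K^*)>0\qquad\text{and}\qquad\inf_{y\in T(x)}\langle y,x\rangle\to\infty\ \text{ as }\|x\|\to\infty .\tag{9}$$

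*Proof* Assume (i). For each $r>0$, Theorem 1.1 gives a solution $(x_r,y_r)$ of $\mathrm{GVI}(T|_{K_r},K_r)$. The cone $K$ meets the interior of the ball of radius $r$, so the sum rule for normal cones applies. It gives a functional $v_r$, normal to this ball at $x_r$, with $v_r+y_r\in K^*$ and $\langle v_r+y_r,x_r\rangle=0$. If some $v_r$ is zero, then $(x_r,y_r)$ solves $\mathrm{MCP}(T,K)$. Otherwise $\|x_r\|=r$ for all $r$, and $\{x_r\}$ is an exceptional family with $\mu_r=\|v_r\|/r$ and $x_r^*=v_r/\mu_r$.

Now suppose that (i) fails. Apply Lemma 4.1 to $K_1$ to obtain $a$ and $F$. Let $J$ be given by Theorem 2.2 for $\rho(t)=\min\{t^3,t^{1/2}\}$. Both $\int_0^\infty\rho(t)t^{-3}dt$ and $\int_0^\infty\rho(t)t^{-2}dt$ are finite, so $J$ is Lipschitz and has bounded range. Choose $\varepsilon>0$ with $\varepsilon J(X)\subset aB^*$, and put $T=\varepsilon J-F$. By Lemma 4.1(ii), $T$ is admissible. For $(x,y)\in\operatorname{gr}T$, Lemma 4.1(i) and Theorem 2.2(iii) give

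$$\inf_{u\in K_1}\langle y,u\rangle\le-4a,\qquad\langle y,x\rangle\ge\varepsilon\rho(\|x\|)-3a .$$

The first inequality implies $\operatorname{dist}(y,K^*)\ge4a$, so (9) holds. In particular, $\mathrm{MCP}(T|_K,K)$ has no solution. An exceptional family would satisfy $\langle y_r,x_r\rangle=-\mu_r\|x_r\|^2\le0$, which (9) excludes for large $r$. Hence (ii) fails. ∎
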